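# A Reflection Proof of the Necessary Optimality Conditions for Convex Multiobjective GSIPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Fritz–John condition of Kanzi and Niknam for weakly efficient solutions of multiobjective generalized semi-infinite programs. As in their work, the objectives are convex, the constraint and the finitely many lower-level inequalities are jointly convex, and the index map is compact-valued and upper semicontinuous at feasible points. Reflecting the objectives through the solution produces a finite inconsistent system of convex inequalities, and one application of the subdifferential formula for a finite maximum yields all the multipliers. Their "perfect property" is not needed, and at most one active index is used, which may be chosen arbitrarily. The Karush–Kuhn–Tucker and strong Karush–Kuhn–Tucker conditions follow under their Cottle-type qualifications.

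**Keywords:** Generalized semi-infinite optimization, Multiobjective optimization, Fritz–John condition, Convex subdifferential, Reflection.

**2020 Mathematics Subject Classification:** 90C34; 90C46; 90C29.

## 1 Introduction

A multiobjective semi-infinite program has finitely many objectives and infinitely many constraints; see [2] for the convex theory. When the set indexing the constraints moves with the decision variable, one obtains a *multiobjective generalized semi-infinite program* (MGSIP). We study the problem

$$(P):\qquad \min_{x\in S}\ \big(f_1(x),\dots,f_p(x)\big),$$

where

$$S:=\{x\in\mathbb R^n \mid g(x,y)\ge 0,\ \forall y\in Y(x)\},$$

$$Y(x):=\{y\in\mathbb R^m \mid h_t(x,y)\le 0,\ \forall t\in T\}.$$

Our standing assumptions are those of Kanzi and Niknam [8]:

- The functions $f_i:\mathbb R^n\to\mathbb R$, for $i\in I:=\{1,\dots,p\}$, are convex.
- The set $T$ is finite, and $g,h_t:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are convex in $(x,y)$.
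- At every $x_0\in S$, the set $Y(x_0)$ is compact and $Y(\cdot)$ is upper semicontinuous. The latter means that an open set containing $Y(x_0)$ also contains $Y(x)$ for all $x$ near $x_0$.

A point $\hat x\in S$ is *weakly efficient* if no $x\in S$ satisfies $f_i(x)<f_i(\hat x)$ for every $i\in I$.

For $p=1$ and smooth, possibly nonconvex data, a Fritz–John (FJ) condition was proved by Jongen, Rückmann and Stein [5], and Stein [11] later gave a short proof. Nonsmooth single-objective problems are treated in [1, 9], and those with convex data in [6, 10]. Multiobjective problems are considered in [12] for smooth data, and in [7] for convex data under Abadie- and Guignard-type qualifications.

The closest work is [8]. Its central result, Theorem 3.5, is an FJ condition for $(P)$, from which Karush–Kuhn–Tucker (KKT) and strong KKT conditions are deduced in Theorems 3.7 and 3.8. The proof first shows that a set $\Omega(\hat x)$ of lower-level Lagrangian subgradients is compact. It then obtains a direction by separation and shows that this direction is feasible by differentiating the marginal function

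$$\varphi(x):=\inf\{g(x,y)\mid y\in Y(x)\}.$$

This step requires an additional hypothesis, the *perfect property* (PP), which includes the estimate $\partial\varphi(\hat x)\subseteq conv\big(\Omega(\hat x)\big)$. Finally, a convex-hull representation selects finitely many active indices.

In this paper, we replace these steps by a midpoint argument. Suppose that a point improves every objective, so that it is infeasible. Then its mirror image through $\hat x$ cannot violate the constraint at a strictly admissible index, because averaging the two violations would make $\hat x$ infeasible. The FJ condition for $(P)$ thereby becomes the textbook FJ condition for finitely many convex inequalities. The proof involves no marginal function, no compactness of $\Omega(\hat x)$, and no continuity property of subdifferentials. It gives all three theorems of [8] without PP and with at most one active index.

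Passing to a maximum function to obtain multipliers is classical. Treating $g$ and the $h_t$ on an equal footing is also familiar in generalized semi-infinite programming; see, e.g., [3]. The qualifications used below come from [8], and the passage from FJ to KKT conditions is the usual one, also followed there. Our contribution is the reflection step, for which we know of no earlier use in this setting. It depends on joint convexity, so it does not reprove the nonconvex results cited above. For [6, 7, 9, 10, 12] we rely on the account in [8], and we claim no priority for the statements when $p=1$.

Section 2 recalls the facts needed from convex analysis. Section 3 proves the three necessary conditions and closes with an example.

## 2 Preliminaries

We write $0_n$ for the origin of $\mathbb R^n$ and $conv(A)$ for the convex hull of $A\subseteq\mathbb R^n$, and we put

$$A^{>}:=\{u\in\mathbb R^n\mid \langle u,a\rangle>0,\ \forall a\in A\},\qquad A^{<}:=-A^{>}.$$

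Both sets equal $\mathbb R^n$ when $A=\emptyset$.

A convex function $\psi:\mathbb R^N\to\mathbb R$ is continuous, and at every point $\hat z$ its subdifferential

$$\partial\psi(\hat z):=\{\zeta\in\mathbb R^N\mid \psi(z)-\psi(\hat z)\ge\langle\zeta,z-\hat z\rangle,\ \forall z\in\mathbb R^N\}$$

is nonempty and convex. The only calculus rule we cite is the following [4, Corollary VI.4.3.2]: if $\psi_1,\dots,\psi_r:\mathbb R^N\to\mathbb R$ are convex and $\psi:=\max_j\psi_j$, then

$$\partial\psi(\hat z)=conv\Big(\bigcup_{j:\ \psi_j(\hat z)=\psi(\hat z)}\partial\psi_j(\hat z)\Big).\tag{1}$$

We use it in the following standard form.

**Theorem 2.1.** *Let $\psi_1,\dots,\psi_r:\mathbb R^N\to\mathbb R$ be convex, and suppose that the system $\psi_j(z)<0$, $j=1,\dots,r$, has no solution. Let $\hat z$ satisfy $\psi_j(\hat z)\le0$ for all $j$, and put $J:=\{j\mid\psi_j(\hat z)=0\}$. Then there are $\mu_j\ge0$, $j\in J$, such that*

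$$\sum_{j\in J}\mu_j=1\qquad\text{and}\qquad 0_N\in\sum_{j\in J}\mu_j\,\partial\psi_j(\hat z).$$

*Proof.* The function $\max_j\psi_j$ is nonnegative and vanishes at $\hat z$, so $0_N$ is one of its subgradients there. Apply (1) and the convexity of each $\partial\psi_j(\hat z)$. ∎

For a convex function $\psi$ of $(x,y)$, let $\partial_x\psi$ and $\partial_y\psi$ denote its subdifferentials in one variable with the other held fixed. Fixing $y=\hat y$, and then $x=\hat x$, in the subgradient inequality shows that

$$\partial\psi(\hat x,\hat y)\subseteq\partial_x\psi(\hat x,\hat y)\times\partial_y\psi(\hat x,\hat y).\tag{2}$$

Likewise, if $f:\mathbb R^n\to\mathbb R$ is convex, then so is its reflection $\tilde f(x,y):=f(2\hat x-x)-f(\hat x)$, and the definition of a subgradient gives

$$\partial\tilde f(\hat x,\hat y)=\big(-\partial f(\hat x)\big)\times\{0_m\}.\tag{3}$$

## 3 Necessary Conditions

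For $\hat x\in S$ and $y\in Y(\hat x)$, the upper- and lower-level active sets are

$$Y_0(\hat x):=\{y\in Y(\hat x)\mid g(\hat x,y)=0\},\qquad T_0(\hat x,y):=\{t\in T\mid h_t(\hat x,y)=0\}.$$

The standing assumptions of Section 1 apply throughout. We begin with the main result.

**Theorem 3.1 (FJ Necessary Condition).** *Let $\hat x$ be a weakly efficient solution of $(P)$.*

*(i) For every $\hat y\in Y_0(\hat x)$, there are nonnegative scalars $\lambda_i$ $(i\in I)$, $\eta$, and $\tau_t$ $(t\in T_0:=T_0(\hat x,\hat y))$ such that*

$$0_n\in\sum_{i\in I}\lambda_i\,\partial f_i(\hat x)-\eta\,\partial_xg(\hat x,\hat y)-\sum_{t\in T_0}\tau_t\,\partial_xh_t(\hat x,\hat y),\tag{4}$$

$$0_m\in\eta\,\partial_yg(\hat x,\hat y)+\sum_{t\in T_0}\tau_t\,\partial_yh_t(\hat x,\hat y),\tag{5}$$

$$\sum_{i\in I}\lambda_i+\eta+\sum_{t\in T_0}\tau_t=1.\tag{6}$$

*(ii) If $Y_0(\hat x)=\emptyset$, then (4) and (6) hold for some $\lambda_i\ge0$, with the terms in $\eta$ and $\tau_t$ omitted.*

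*Proof.* (i) We claim that the convex system

$$f_i(2\hat x-x)-f_i(\hat x)<0\ \ (i\in I),\qquad g(x,y)<0,\qquad h_t(x,y)<0\ \ (t\in T)\tag{7}$$

has no solution. Suppose that $(x,y)$ solves it. By weak efficiency, $x':=2\hat x-x$ is infeasible, so $g(x',y')<0$ for some $y'\in Y(x')$. The midpoint of $(x,y)$ and $(x',y')$ has the form $(\hat x,\bar y)$, and convexity gives

$$g(\hat x,\bar y)<0,\qquad h_t(\hat x,\bar y)<0\quad(t\in T).$$

This contradicts $\hat x\in S$ and proves the claim.

At $(\hat x,\hat y)$, all left-hand sides in (7) are nonpositive. Those that vanish are the reflected objectives, $g$, and the $h_t$ with $t\in T_0$. Theorem 2.1 and (3) therefore give nonnegative multipliers satisfying (6) and

$$0_{n+m}\in\sum_{i\in I}\lambda_i\Big(\big(-\partial f_i(\hat x)\big)\times\{0_m\}\Big)+\eta\,\partial g(\hat x,\hat y)+\sum_{t\in T_0}\tau_t\,\partial h_t(\hat x,\hat y).$$

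By (2), the $x$-component, multiplied by $-1$, yields (4), and the $y$-component yields (5).

(ii) By Theorem 2.1, it suffices to show that the system $f_i(x)-f_i(\hat x)<0$, $i\in I$, has no solution. If $x$ solves it, then by convexity so does $x^k:=\hat x+(x-\hat x)/k$ for each $k\ge1$. Hence $x^k\notin S$, and $g(x^k,y^k)<0$ for some $y^k\in Y(x^k)$. Since $Y(\hat x)$ is compact and $Y(\cdot)$ is upper semicontinuous at $\hat x$, the sequence $\{y^k\}$ is bounded. By continuity, any cluster point $y$ satisfies $y\in Y(\hat x)$ and $g(\hat x,y)\le0$. As $\hat x\in S$, this gives $y\in Y_0(\hat x)$, a contradiction. ∎

The conclusion of [8, Theorem 3.5] consists of (4) and (6), with the constraint terms summed over finitely many indices $y^1,\dots,y^q\in Y_0(\hat x)$. Theorem 3.1 gives that conclusion with $q=1$ in case (i) and $q=0$ in case (ii). Compactness and upper semicontinuity were used only in case (ii).

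To obtain positive objective multipliers, we recall the notation and qualifications of [8]. For $y\in Y_0(\hat x)$, let $F(\hat x,y)$ be the set of nonnegative pairs $(\alpha,\beta)$ with

$$\alpha+\sum_{t\in T_0(\hat x,y)}\beta_t=1,\qquad 0_m\in\alpha\,\partial_yg(\hat x,y)+\sum_{t\in T_0(\hat x,y)}\beta_t\,\partial_yh_t(\hat x,y),$$

and let

$$\Omega(\hat x):=\bigcup_{y\in Y_0(\hat x)}\ \bigcup_{(\alpha,\beta)\in F(\hat x,y)}\Big(\alpha\,\partial_xg(\hat x,y)+\sum_{t\in T_0(\hat x,y)}\beta_t\,\partial_xh_t(\hat x,y)\Big).$$

**Definition 3.2** ([8, Definition 3.6])**.** At a point $\hat x\in S$,

- the *Cottle constraint qualification* (CCQ) holds if $\big(\Omega(\hat x)\big)^{>}\neq\emptyset$;
- the *Cottle data qualification* (CDQ) holds if

$$\Big(\bigcup_{i\in I\setminus\{k\}}\partial f_i(\hat x)\Big)^{<}\cap\big(\Omega(\hat x)\big)^{>}\neq\emptyset,\qquad\text{for all }k\in I.$$

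Take the multipliers of Theorem 3.1 and put $\gamma:=1-\sum_{i\in I}\lambda_i\ge0$. If $\gamma>0$, we are in case (i), and (5)–(6) say that $(\eta,\tau)/\gamma\in F(\hat x,\hat y)$. Thus, in both cases, (4) provides $\xi^i\in\partial f_i(\hat x)$ and $\omega\in\mathbb R^n$ such that

$$\sum_{i\in I}\lambda_i\xi^i-\gamma\,\omega=0_n,\qquad\text{with }\omega\in\Omega(\hat x)\text{ whenever }\gamma>0.\tag{8}$$

The next two results follow from this identity. They contain Theorems 3.7 and 3.8 of [8], respectively.

**Theorem 3.3 (KKT Necessary Condition Under CCQ).** *Let $\hat x$ be a weakly efficient solution of $(P)$. If CCQ holds at $\hat x$, or merely $0_n\notin\Omega(\hat x)$, then the conclusions of Theorem 3.1 hold with (6) replaced by $\sum_{i\in I}\lambda_i=1$.*

*Proof.* CCQ implies $0_n\notin\Omega(\hat x)$. If every $\lambda_i$ were zero, then $\gamma=1$, and (8) would give $0_n\in\Omega(\hat x)$. Hence $\sum_{i\in I}\lambda_i>0$, and we divide all multipliers by this sum. ∎

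**Theorem 3.4 (Strong KKT Necessary Condition Under CDQ).** *Let $\hat x$ be a weakly efficient solution of $(P)$ at which CDQ holds. Then the conclusions of Theorem 3.1 hold with $\lambda_i>0$ for all $i\in I$ and with (6) replaced by $\sum_{i\in I}\lambda_i=1$.*

*Proof.* Suppose that $\lambda_k=0$ in (8), and choose $u$ in the intersection that CDQ provides for this $k$. Then

$$\sum_{i\in I\setminus\{k\}}\lambda_i\langle\xi^i,u\rangle+\gamma\,\langle-\omega,u\rangle=0.$$

The coefficients on the left are nonnegative and sum to $1$, and each positive coefficient multiplies a negative number. This is impossible. Hence every $\lambda_i$ is positive, and we normalize as before. ∎

We finish by showing that dropping PP enlarges the class of problems covered, even for affine data.

**Example 3.5.** Let $n=m=p=1$, $T=\{1,2\}$, and

$$f_1(x)=x,\qquad g(x,y)=y,\qquad h_1(x,y)=x-y,\qquad h_2(x,y)=y-x-1.$$

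Then $Y(x)=[x,x+1]$, $\varphi(x)=x$, and $S=[0,\infty)$. The standing assumptions hold, and $\hat x=0$ is the solution. We have $Y_0(0)=\{0\}$ and $T_0(0,0)=\{1\}$. The equations $\alpha+\beta_1=1$ and $\alpha-\beta_1=0$ give

$$F(0,0)=\big\{\big(\tfrac12,\tfrac12\big)\big\},\qquad \Omega(0)=\big\{\tfrac12\big\}.$$

Since $1\in\partial\varphi(0)$, PP fails and the three theorems of [8] do not apply. In particular, smoothness does not imply PP, contrary to [8, Remark 3.3]. However, CCQ and CDQ both hold, so Theorems 3.1, 3.3 and 3.4 all apply. Conditions (4)–(6) are satisfied by $\lambda_1=\eta=\tau_1=\tfrac13$, and the KKT multipliers are $\lambda_1=\eta=\tau_1=1$.
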